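# THE REGRET–COMMUNICATION TRADEOFF IN DISTRIBUTED LEARNING OF THE SHORTEST PATH UNDER UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many bits the nodes of a network must exchange to learn its shortest path. The edge weights are bounded and i.i.d. over time, their joint distribution is arbitrary and unknown, and each weight is seen only by the forwarding node. Let the network have $m$ edges and routes of at most $L$ hops. Let $\kappa\in[1,L]$ measure the dependence along routes, with $\kappa=1$ for independent weights. Suppose that neighbors exchange $(b+o(1))m\log T$ bits in expectation over $T$ packets. For a small optimality gap $\Delta$, we show that the optimal regret, in the worst case over networks and distributions, is

$$\min\Big\{L,\ \kappa+\sqrt{\kappa L/b}\Big\}\,\frac{m\log T}{\Delta}$$

up to a factor $O(\log^2L)$. The upper bound holds on every network without knowledge of $\kappa$ or $\Delta$. The lower bound holds for every interactive hop-by-hop policy whose regret is subpolynomial under all distributions. With a broadcast channel, the square root becomes $1/b$. The results are asymptotic in $T$. They assume loop-free routing, a shared clock and random seed, no free signaling through message timing, and unrestricted local computation.

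***Index Terms*—Shortest path routing, combinatorial semi-bandit, communication complexity, distributed hypothesis testing.**

## I. INTRODUCTION

A source sends packets to a destination across a network with random edge weights. A node learns the weight of an edge only by forwarding a packet over it, and it can report what it has learned only to its neighbors. The network pays for learning in two ways: packets take suboptimal routes, and control messages occupy links. Tehrani and Zhao [1] formulated this problem and showed that both costs can be logarithmic in the number of packets and polynomial in the network size. We determine, up to logarithmic factors and in the worst case, how the two costs trade against each other.

### I-A. The Price of Local Observations

Weights along a route may be dependent. In the cognitive radio application of [1], for example, one primary user can delay many links at once. The variance of a route's cost can be of order $L$ under independence and of order $L^2$ under strong dependence. The amount of exploration needed changes in proportion.

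A central learner sees all the weights of a packet together and can tell which case it faces. A node cannot tell this from its own observations. A rough estimate of the dependence is also insufficient. A policy that explores less because the weights look independent must exclude the contrary with error probability about $1/T$, and this takes communication.

Theorems 1 and 2 quantify the cost. Suppose that the weights happen to be independent, but the policy must work under every joint distribution. The worst-case tradeoff for small $\Delta$ is then as follows.

| Bits per edge, divided by $\log T$ | Regret, divided by $m\log T/\Delta$ | Tight up to |
|---|---|---|
| $0\le b\le 1/L$ | $L$ | a constant |
| $1/L\le b\le L$ | $\sqrt{L/b}$ | $O(\log^2L)$ |
| $b\ge L$ | $1$ | $O(\log^2L)$ |

Thus $o(\log T)$ bits give logarithmic regret, but can lose a factor of nearly $L$ against a central learner. Up to logarithmic factors, $L\log T$ bits per edge are necessary and sufficient to recover that factor. This budget does not depend on $\Delta$, although the number of observations grows as $\Delta^{-2}$.

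The algorithm audits the variance of route costs by sampling at many scales. Cutting a route into $r$ segments divides the distance traveled by audit bits by $r$ and multiplies the certified variance by $r$. Balancing the two effects gives the square root. The lower bound hides a correlation between distant parts of a route. Evidence for it must cross many links, and each bit that crosses reveals little, because the nodes do not know which combination of weights is correlated.

### I-B. Related Work

The DBFL algorithm of [1] uses a known lower bound on the gap and has worst-case regret $O(m^4|V|\log T)$, where $V$ is the node set. Its message bound is larger by a factor $|V|$. It needs no shared clock or seed and is computationally simpler than ours. No lower bound on communication is given there.

Centralized learning is a combinatorial version of the bandit problem [2], [3]. Under arbitrary dependence the worst-case regret is $\Theta(mL\log T/\Delta)$ [4]. Independence permits better bounds [5], and in particular $O(m\log^2L\,\log T/\Delta)$ [6]. The algorithms of [7], [8] adapt to an unknown covariance, and [7] is the closest centralized counterpart of Theorem 1. Hop-by-hop routing with independent delays is analyzed in [9]. All of these works pool the observations at no cost.

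When each agent observes the entire reward of an arm, near-optimal regret is possible with communication independent of the horizon [10], [11]. Logarithmic bit bounds are known for distributed linear bandits [12], where agents again observe entire rewards. Losses split among servers are studied in [13] under full information. These results do not address the cost of verifying dependence between observations made at different nodes.

We use several earlier ideas. Tests with zero communication rate essentially see only marginals [14]. The two-party cost of detecting a correlation was studied in [15], and [16] showed that an unknown direction multiplies it by the dimension. Lower bounds from the cuts of a line network go back to [17]. Our audit adapts Levin's work investment strategy (see [18]). Our exploration plan uses Chvátal's greedy cover [19], and the epochs follow the pattern of guessing and then verifying [20].

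## II. PROBLEM STATEMENT

Let $G=(V,E)$ be an undirected graph with $m$ edges, source $S$ and destination $F$. A *route* is a simple path from $S$ to $F$. Every edge lies on a route, and the longest route has $L$ edges. Logarithms are natural, and $\Lambda=\log(8L)$. For $x\in\mathbb R^E$ and $A\subseteq E$, write $x(A)=\sum_{e\in A}x_e$.

Each packet meets an independent weight vector $W\in[0,1]^E$ with unknown distribution $\nu$ and mean $\mu$. The gaps of a route and of an edge are

$$\Delta(P)=\mu(P)-\min_Q\mu(Q),\qquad \Delta_e=\min_{P\ni e}\Delta(P).$$

The dependence of $\nu$ is measured by

$$\kappa=\max\Big\{1,\ \max_A\frac{\operatorname{Var}W(A)}{|A|}\Big\},\tag{1}$$

where $A$ ranges over the nonempty subsets of routes.

Every packet follows a route. Each node on it chooses the next hop from its own information and then observes the weight of that hop. The nodes share a clock and a random seed and have private coins. They know the topology, which could be distributed once at a cost independent of $T$.

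All control information, including anything that would go in a header, is sent between packets in a prearranged finite number of slots. In each slot an edge carries at most one bit. Whether it does, and in which direction, is determined by what its endpoints have in common: the time, the seed, and the record of bits and packets that have crossed that edge. This is the usual convention that silence carries no free information. Without it, one pulse timed among $T$ packets could convey $\log_2T$ bits. Event-triggered messages can be implemented with flag bits at agreed times.

We call this the *link model*. We also treat the *broadcast model*, in which each bit is counted once and heard by all nodes. There the speaker is determined by the time, the seed and the earlier bits.

Let $P_t$ be the route of packet $t$. It is independent of that packet's weights, so the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Delta(P_t).$$

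Let $B(T)$ be the expected number of bits sent before packet $T+1$. In the link model a relayed bit is counted on every edge it crosses. A policy is *consistent* if $R(T)=o(T^a)$ for every $a>0$ and every $\nu$. Define

$$K(\kappa,b)=\begin{cases}\min\{L,\ \kappa+\sqrt{\kappa L/b}\}&\text{in the link model},\\ \min\{L,\ \kappa+1/b\}&\text{in the broadcast model},\end{cases}\tag{2}$$

with $K(\kappa,0)=L$.

Besides Hoeffding's inequality, we use two standard bounds for a sum $Y$ of independent terms [21]. If the terms are centered and at most $u$ in absolute value, then for $x>0$,

$$\Pr(Y\ge x)\le\exp\Big(-\frac{x^2}{2\operatorname{Var}Y+2ux/3}\Big).\tag{3}$$

If the terms lie in $[0,u]$, then

$$\Pr(Y\le \mathbb EY/2)\le\exp\big(-\mathbb EY/(8u)\big).\tag{4}$$

## III. VARIANCE AUDITS AND ROUTE COVERS

This section develops two components of the algorithm. The first measures the variance of every subset of a route from the same few bits.

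Send two packets along a route containing a set $I$ of edges, and let $D=W-W'$ be the difference of their weights. In an *audit of $I$ at level $j$*, each $e\in I$ is selected independently with probability $4^{-j}$, using the shared seed. The observer of a selected edge reports an independent random sign $\xi_e$ with mean $D_e$. Put $\xi_e=0$ for the other edges. For nonempty $A\subseteq I$, define

$$y_j=4\cdot2^j\sqrt{\Lambda|A|},\qquad \psi_j(A)=y_j^2\,\mathbf 1\{y_j\le|A|,\ \ 4^j|\xi(A)|\ge y_j\}.$$

The condition $y_j\le|A|$ forces $j\le\log L$. Hence only the levels $0\le j<J=\lfloor\Lambda\rfloor$ contribute. Let $\Gamma(A)=\sum_j\mathbb E\psi_j(A)$.

**Lemma 1:** For every distribution $\nu$,

$$\Gamma(A)\le11\kappa|A|\qquad\text{and}\qquad\operatorname{Var}W(A)\le6\Gamma(A)+18\Lambda|A|.$$

*Proof:* Let $a=|A|$. Given $D$, the variables $4^j\xi_e-D_e$ are independent and centered. They are bounded by $2\cdot4^j$ and have variance at most $4^j$. If $y_j\le a$, then (3) gives

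$$\Pr\big(|4^j\xi(A)-D(A)|\ge y_j/2\ \big|\ D\big)\le2\exp\Big(-\frac{3y_j^2}{32\cdot4^ja}\Big)=2\exp(-3\Lambda/2)\le\frac1{4L}.\tag{5}$$

Summing geometric series, we obtain

$$\Gamma(A)\le\sum_{j:\,y_j\le a}y_j^2\Big(\Pr\big(|D(A)|\ge y_j/2\big)+\frac1{4L}\Big)\le\frac{16}3\,\mathbb E D(A)^2+\frac a3.$$

Since $\mathbb ED(A)^2=2\operatorname{Var}W(A)\le2\kappa a$, the first claim follows.

For the second claim, suppose that $|D(A)|\ge3y_0/2$, and take the largest $j$ with $3y_j/2\le|D(A)|$. Then $|D(A)|/3<y_j\le a$. By (5),

$$\mathbb E[\psi_j(A)\mid D]\ge\tfrac34y_j^2\ge D(A)^2/12.$$

Therefore $2\operatorname{Var}W(A)\le12\Gamma(A)+9y_0^2/4=12\Gamma(A)+36\Lambda a$. ∎

The second component assigns edges to exploration routes. Let $E_1\subseteq E$, and give each route $Q$ that meets $E_1$ a price $c(Q)>0$. At step $i$, choose a route $Q_i$ that maximizes the number of still uncovered edges of $E_1$ per unit price. Let $U_i$ be the set of newly covered edges, and put $x_i=|U_i|/c(Q_i)$. Continue until the sets $U_i$ partition $E_1$.

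**Lemma 2:** For every route $P$ meeting $E_1$, the numbers $a_i=|P\cap U_i|$ satisfy

$$\max_i\frac{a_i}{x_i}\le c(P),\qquad\sum_i\frac{a_i}{x_i}\le\Lambda\,c(P).$$

*Proof:* The route $P$ was available at step $i$, so $x_i\ge(a_i+a_{i+1}+\cdots)/c(P)$. This gives the first claim. The second follows from

$$\sum_{i:\,a_i>0}\frac{a_i}{a_i+a_{i+1}+\cdots}\le1+\frac12+\dots+\frac1L\le\Lambda.\qquad∎$$

## IV. DISTRIBUTED ROUTING WITH AUDITS

### IV-A. The DRA Algorithm

DRA (Distributed Routing with Audits) takes the budget $b$ as input and runs in epochs $h=1,2,\dots$, each with fresh data. A short pilot proposes a route and estimates $\kappa$. The network then tests the proposal and exploits it only if every check passes. Most exploration observations never leave the node that made them. Fig. 1 gives the details, with ties broken by a fixed rule.

---

**Epoch $h$.** Put $\ell=2^h$, $\varepsilon=\ell^{-1/5}$ and $\eta=\ell^{-1/10}$.

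**1. Pilot.** For every two edges on a common route, possibly equal, send $\lceil\sqrt\ell\rceil$ packets along a fixed such route. Round the observations to multiples of $1/\ell$ and flood them over every edge. Each node computes the empirical means $\theta_e$, a route $P^\circ$ minimizing $\theta(P)$, and the gaps $\hat\Delta(P)=\theta(P)-\theta(P^\circ)$. Let $\hat\kappa$ be one plus the value of (1) computed from the empirical covariances.

**2. Plan.** Let $E_0$ be the union of the routes with $\hat\Delta\le\eta$, and let $E_1=E\setminus E_0$. Set

$$r=\Big\lceil\sqrt{L/(\hat\kappa b)}\Big\rceil,\qquad\beta=\frac{br}{4\Lambda L},\qquad\hat K=\Lambda^2r\hat\kappa+\frac\Lambda\beta.$$

If $b=0$, set $\hat K=\infty$.

**3. Exploration.** The observer of each edge $e$ forms a sample mean $\bar W_e$ from the packets designated for $e$ below.

(a) For each $e\in E_0$, send $\lceil\ell/\varepsilon^2\rceil$ packets along a route through $e$ with $\hat\Delta\le\eta$.

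(b) If $\hat K\ge L$, then for each $e\in E_1$ take a route $Q\ni e$ of least $\hat\Delta$ and send $\lceil L\ell/\hat\Delta(Q)^2\rceil$ packets along it.

(c) If $\hat K<L$, build the cover of Lemma 2 with prices

$$c(Q)=\min\big\{\hat\Delta(Q)^2/\hat K,\ \ \hat\Delta(Q)/\hat K^{1/2}\big\}.$$

For the edges of $U_i$, send $n_i=\lceil2000\,x_i\ell\rceil$ pairs of packets along $Q_i$.

**4. Audits (case (c) only).** Cut $Q_i$ into at most $r$ pieces of at most $\lceil L/r\rceil$ consecutive edges. A *segment* $I$ is the intersection of a piece with $U_i$. Its *head* is the first node of the piece. Using the seed, assign each pair independently to at most one segment and level, choosing $(I,j)$ with probability

$$p_{ij}=\min\Big\{\frac{\beta\ell\,4^j}{n_i},\ \frac1{rJ}\Big\}.$$

Perform that audit and relay the signs to the head. For every nonempty $A\subseteq I$, the head computes

$$\hat\Gamma(A)=\frac1{n_i}\sum_j\ \sum_{\text{pairs assigned to }(I,j)}\frac{\psi_j(A)}{p_{ij}}.$$

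**5. Vote.** The observer of $e$ approves if $|\bar W_e-\theta_e|\le2\varepsilon$. A head approves if $\hat\Gamma(A)\le12\hat\kappa|A|$ for all nonempty subsets $A$ of its segment. Flood the votes over every edge.

**6. Exploitation.** If all approve, the epoch *accepts* and sends $\lceil\exp(\ell)\rceil$ packets along $P^\circ$. Otherwise it ends at once.

**Fig. 1.** One epoch of DRA in the link model. In the broadcast model, use $r=1$ and $\beta=b/(4\Lambda)$, and broadcast every message.

---

All messages have prearranged lengths. Their schedule depends only on the seed and on data already flooded, so DRA obeys the rules of Sec. II. Also, $\hat\Gamma(A)$ is an unbiased estimate of $\Gamma(A)$.

### IV-B. Analysis of Regret and Message Complexity

The pilot is too short to be trusted at error probability $\exp(-\ell)$. The main task is to show that the vote reaches this error probability even when the pilot has underestimated $\kappa$.

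**Theorem 1:** There is a universal constant $C$ such that, in either model, for every network, every $b\ge0$ and every distribution $\nu$ on $[0,1]^E$, DRA satisfies

$$\limsup_{T\to\infty}\frac{B(T)}{\log T}\le bm,\qquad\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C\sum_{e:\,\Delta_e>0}\Big(\frac{K^+}{\Delta_e}+\sqrt{K^+}\Big),$$

where $K^+=\min\{L,\ \Lambda^2K(\kappa,b)\}$. If $\Delta\in(0,1]$ and every positive gap is at least $\Delta$, the last bound is at most $2CmK^+/\Delta$.

*Proof:* Let $\Delta_{\min}$ be the least positive gap, or $1$ if there is none. Asymptotic notation in this proof may depend on $G$, $b$ and $\nu$.

*Step 1: a suboptimal route is rarely accepted.* Assume $8L\varepsilon<\Delta_{\min}$. Condition on any pilot for which $P^\circ$ is suboptimal. We claim that

$$\Pr(\text{accept})\le(2m+1)\exp(-\ell).\tag{6}$$

Fix an optimal route $P$ and let $A=P\cap E_1$. Except with probability $2m\exp(-2\ell)$, we have $|\bar W_e-\mu_e|\le\varepsilon$ on $E_0$. If the epoch also accepts, then $|\theta_e-\mu_e|\le3\varepsilon$ on $E_0$, which contains $P^\circ$. Using

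$$\theta(P)-\mu(P)=\hat\Delta(P)+\Delta(P^\circ)+\theta(P^\circ)-\mu(P^\circ),$$

we then obtain

$$\bar W(A)-\mu(A)\ge\hat\Delta(P)+\Delta_{\min}-8L\varepsilon>\hat\Delta(P).\tag{7}$$

This is impossible if $A$ is empty. It remains to show, for nonempty $A$, that (7) and acceptance occur together with probability at most $\exp(-\ell)$.

In case (b), the means $\bar W_e$ for $e\in A$ come from disjoint sets of at least $L\ell/\hat\Delta(P)^2$ packets. Hoeffding's inequality bounds the probability of (7) by $\exp(-2\ell)$.

In case (c), put $a_i=|P\cap U_i|$ and $\gamma=c(P)/(2000\ell)$. Lemma 2 gives

$$a_i/n_i\le\gamma,\qquad\sum_i a_i/n_i\le\Lambda\gamma.\tag{8}$$

For each segment $I\subseteq U_i$ with $a_I=|P\cap I|>0$, define

$$w_I=\frac12\Big(\frac1r+\frac{a_I}{a_i}\Big).$$

Sums over $I$ below range over these segments. For each $i$ the weights sum to at most one, so the Cauchy–Schwarz inequality gives

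$$\operatorname{Var}W(P\cap U_i)\le\sum_{I\subseteq U_i}\frac{\operatorname{Var}W(P\cap I)}{w_I}.$$

Consider the statistic

$$Y=\sum_i\sum_{I\subseteq U_i}\frac{\hat\Gamma(P\cap I)}{n_iw_I}.$$

Different sets $U_i$ use different packets. Lemma 1, (8) and $1/w_I\le2r$ therefore give

$$\sigma^2:=\operatorname{Var}\bar W(A)=\sum_i\frac{\operatorname{Var}W(P\cap U_i)}{2n_i}\le3\,\mathbb EY+18r\Lambda^2\gamma.\tag{9}$$

If all heads approve, the same bounds give $Y\le24r\hat\kappa\Lambda\gamma$.

The statistic $Y$ is a sum of independent nonnegative terms, one for each pair of packets. Each pair serves at most one segment, and

$$\frac{\psi_j(P\cap I)}{p_{ij}}\le\max\Big\{\frac{16\Lambda a_In_i}{\beta\ell},\ rJa_I^2\Big\}.$$

Since $a_I/w_I\le2a_i$ and $a_I\le a_i$, every term of $Y$ is at most

$$u=2\gamma\Big(\frac{16\Lambda}{\beta\ell}+r\Lambda\gamma\Big).$$

If $\mathbb EY\ge48r\hat\kappa\Lambda\gamma+8u\ell$, then by (4) all heads approve with probability at most $\exp(-\ell)$. Otherwise (9) yields

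$$\sigma^2\le\gamma\Big(144r\hat\kappa\Lambda+18r\Lambda^2+\frac{768\Lambda}\beta\Big)+48r\Lambda\gamma^2\ell\le768\hat K\gamma+48\hat K\gamma^2\ell\le\frac{0.4\,\hat\Delta(P)^2}\ell.$$

The last step holds because both $\hat Kc(P)$ and $\hat Kc(P)^2$ are at most $\hat\Delta(P)^2$. Each packet contributes to $\bar W(A)-\mu(A)$ a centered term of magnitude at most $\gamma\le\hat\Delta(P)/(2000\ell)$. By (3), the event (7) has probability at most $\exp(-\ell)$. This proves (6).

*Step 2: late epochs almost always accept.* Call the pilot *good* if all its means and covariances are accurate to within $\varepsilon$. By Hoeffding's inequality, it fails to be good with probability $\exp(-\Omega(\ell^{1/10}))$.

For large $\ell$, a good pilot has $\kappa\le\hat\kappa\le3\kappa$ and $|\hat\Delta(Q)-\Delta(Q)|\le2L\varepsilon$ for every route $Q$. The routes with $\hat\Delta\le\eta$ are then exactly the optimal routes, so $E_1=\{e:\Delta_e>0\}$.

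After such a pilot, every $\bar W_e$ uses $\Omega(\ell)$ samples. Its check fails with probability $\exp(-\Omega(\ell\varepsilon^2))$. In case (c) we have $n_i=\Theta(\ell)$ and $p_{ij}=\Omega(1)$. Thus $\hat\Gamma(A)$ averages $n_i$ independent, uniformly bounded variables whose mean is at most $11\kappa|A|$ by Lemma 1. Its check fails with probability $\exp(-\Omega(\ell))$. The number of checks is bounded independently of $\ell$, so

$$\Pr(\text{reject})\le\exp(-\Omega(\ell^{1/10})).\tag{10}$$

*Step 3: the cost of one epoch.* The pilot and the vote use $O(\sqrt\ell\log\ell)$ bits. In case (c), an edge of $U_i$ reports on average

$$\sum_j n_ip_{ij}4^{-j}\le\beta\ell\Lambda$$

signs. Each sign crosses at most $\lceil L/r\rceil-1\le L/r$ edges in the link model and is counted once in the broadcast model. In both models, and for every pilot, the audits use at most $bm\ell/4$ bits in expectation.

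Now take $\ell$ large and the pilot good. For $b>0$ in the link model,

$$\hat K=\Lambda^2\Big(r\hat\kappa+\frac{4L}{br}\Big)\le\Lambda^2\big(\hat\kappa+5\sqrt{\hat\kappa L/b}\big).$$

In the broadcast model, $\hat K=\Lambda^2(\hat\kappa+4/b)$. In all cases, including $b=0$, we have $\min\{L,\hat K\}\le9K^+$.

Exploration of $E_0$ uses optimal routes and has no regret. In case (b), edge $e$ contributes regret $(1+o(1))L\ell/\Delta_e$. In case (c), the route $Q_i$ contributes

$$2n_i\Delta(Q_i)\le(4000+o(1))\,\ell\sum_{e\in U_i}\Big(\frac{\hat K}{\Delta_e}+\hat K^{1/2}\Big),$$

because $\Delta(Q_i)\ge\Delta_e$ for $e\in U_i$.

For any pilot, exploration uses $O(\ell^2)$ packets, since routes meeting $E_1$ have $\hat\Delta>\eta$. Pilots that are not good therefore add $O(1)$ expected regret. By (6), exploitation also adds $O(1)$. The pilot itself adds $O(\sqrt\ell)$. The expected regret of the epoch is thus at most

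$$C'\ell\sum_{e:\,\Delta_e>0}\big(K^+/\Delta_e+\sqrt{K^+}\big)+o(\ell)$$

for a universal constant $C'$.

*Step 4: summation.* Let $T\ge3$, and let $H$ be the first epoch with $2^H\ge\log T$. Then $\sum_{h\le H}2^h<4\log T$. By Step 3, these epochs satisfy the claimed bounds, and the finitely many early ones add $O(1)$.

An epoch $h>H$ can begin within the horizon only if epoch $h-1$ rejected. Epochs use independent data, and the expected regret and bit count of epoch $h$ are $O(4^h)$. By (10), all epochs after $H$ together contribute $O(1)$. ∎

## V. A MATCHING LOWER BOUND

### V-A. The Network and the Bound

Fix integers $q\ge1$, $s\ge3$ and $d\ge1$. A *stage* consists of a *trunk*, which is a path of $q$ edges, followed by two parallel *arms* of $q+1$ edges each. A *branch* consists of $s$ stages in series. Join $S$ to $F$ by $d$ branches and by one *reference route* of $L=s(2q+1)$ edges, all internally disjoint. Every route has $L$ edges, and

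$$dL\le m\le3dL,\qquad sq\le L\le3sq.$$

Fix $0<\Delta\le L/90$, and let $\Phi$ be the standard normal distribution function. Define $\nu$ as follows.

- Each stage $i$ of each branch has an independent standard Gaussian variable $X_i$.
- The first $q$ edges of its upper arm have weight $\Phi(X_i)$. The first $q$ edges of its lower arm have weight $\Phi(-X_i)$.
- All other branch edges have weight $1/2$.
- Each edge of the reference route has weight $1/2-\Delta/L$.

The reference route is optimal, every other route has gap $\Delta$, and $\kappa=\max\{1,q/12\}\le q$. No packet visits both arms of a stage, so giving the lower arms independent Gaussians would change neither $R(T)$ nor $B(T)$. For $q=1$, the theorem below therefore also applies to mutually independent weights.

**Theorem 2:** There is a universal constant $c_0>0$ with the following property. In either model and for every $b\ge0$, any consistent policy on this network with $\limsup B(T)/\log T\le bm$ under $\nu$ satisfies, under $\nu$,

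$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge c_0\,\frac{m\,K(q,b)}\Delta.$$

Since $K(q,b)\ge K(\kappa,b)$, Theorems 1 and 2 match within $O(\Lambda^2)$ for $\Delta\le\min\{1,L/90\}$. They match within a constant when $K(\kappa,b)=L$. The same instance serves for all budgets.

### V-B. Proof of the Lower Bound

We need a known form of Gaussian reverse hypercontractivity [22], which we derive for completeness. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^n$. Talagrand's inequality [23] states that any distribution $\rho$ has a coupling $Y\sim\rho$, $Y'\sim\mathcal N$ with $\mathbb E\|Y-Y'\|^2\le2\,\mathrm{KL}(\rho\|\mathcal N)$.

**Lemma 3:** Let $f$ be a bounded probability density with respect to $\mathcal N$. Put $\bar f(z)=\mathbb Ef((z+\zeta)/\sqrt2)$, where $\zeta\sim\mathcal N$. Then

$$-\int\log\bar f\,d\mathcal N\le\mathrm{KL}(f\mathcal N\|\mathcal N).$$

*Proof:* Couple $Y\sim f\mathcal N$ and $Y'\sim\mathcal N$ as above, independently of $\zeta$. Then $(Y'+\zeta)/\sqrt2$ has distribution $\mathcal N$, and $(Y+\zeta)/\sqrt2$ has distribution $\bar f\mathcal N$. The left side equals $\mathrm{KL}(\mathcal N\|\bar f\mathcal N)$. By joint convexity of the divergence, it is at most $\frac12\mathbb E\|Y-Y'\|^2$. ∎

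*Proof of Theorem 2:* We use the facts that $\mathbb E\Phi(X_i+x)=\Phi(x/\sqrt2)$ for a standard Gaussian $X_i$, and that $\Phi(-x)\le1/2-x/3$ for $0\le x\le1$.

*Step 1: what consistency requires.* Fix a branch, and let $N$ count the packets that enter it among the first $T$. Call $\nu'$ a *rival* if it changes only this branch and gives some route through it mean at most $L/2-2\Delta$. Under a rival, every route outside the branch has gap at least $\Delta$.

By consistency and Markov's inequality, the event $\{N\le T/2\}$ has probability $1-o(1)$ under $\nu$. Under $\nu'$ its probability is $o(T^{a-1})$ for every $a>0$. As in [2], data processing gives

$$\mathrm{KL}(N\text{ under }\nu\ \|\ N\text{ under }\nu')\ge(1-o(1))\log T.\tag{11}$$

We use finitely many rivals, so the error term is uniform. Unmarked expectations below are under $\nu$.

For a first rival, shift every $X_i$ of the branch by $-26\Delta/L$. The mean of each of the $sq\ge L/3$ random upper edges falls by at least $6\Delta/L$, as required. Even if each entering packet reveals all $s$ Gaussians, the chain rule bounds the divergence by $338\,s\Delta^2\,\mathbb EN/L^2$. We apply (11) and sum $\Delta\,\mathbb EN$ over the branches to obtain

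$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{mq}{1014\,\Delta}.\tag{12}$$

*Step 2: rivals with a hidden correlation.* Let $k\le s/3$ be a power of two, possibly $1$, and put $z=\lfloor(s-k)/(2k)\rfloor$. Then $z\ge1$ and $s<(2z+3)k\le5zk$. Divide the first $(2z+1)k$ stages of the branch into consecutive groups of $k$. Call the even-numbered groups *active* and the others *buffers*.

Let $v$ be a row of a normalized $k\times k$ Hadamard matrix. The $k$ rows are orthonormal and have entries $\pm k^{-1/2}$. Put $\delta=180\Delta\sqrt k/L$.

Define $\nu_v$ as follows. For each packet, draw one independent Gaussian $Z$ with mean $-\delta$ and variance $1$. In every active group, replace the component $\zeta$ along $v$ of its Gaussian vector by $(Z+\zeta)/\sqrt2$. Leave everything else unchanged.

Each active group still has identity covariance, and its mean is now $-\delta v/\sqrt2$. In every active stage, the random edges of one arm have mean

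$$\Phi(-90\Delta/L)\le1/2-30\Delta/L.$$

The route that chooses these arms has $zkq\ge L/15$ such edges. Hence $\nu_v$ is a rival.

*Step 3: the transcript across the cuts.* Fix $T$. Let $M$ be the expected number of bits sent on the edges of the branch in the link model, or by its interior nodes in the broadcast model.

Choose one trunk edge in each buffer as a *cut*. In the link model, take the one with the least expected traffic among the buffer's $kq$ trunk edges. Deleting the cuts leaves $z$ inner parts, each containing one active group, and an outer part containing $S$ and $F$.

Let $\tau$ be the string of bits sent across the cuts, with simultaneous bits in a fixed order. In the broadcast model, let $\tau$ be the string sent by the inner parts. Then

$$\mathbb E|\tau|\le M/(kq)\quad\text{(link)},\qquad\mathbb E|\tau|\le M\quad\text{(broadcast)}.\tag{13}$$

Let $\omega$ consist of the seed, all private coins, and all weights outside the active groups. It has the same distribution under $\nu$ and $\nu_v$, and under both it is independent of the active Gaussians. Condition on $\omega$.

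A packet that enters the branch crosses every cut, and any other packet crosses none. Choices of arms therefore pass no information between parts. By induction over time, the bits of $\tau$ sent so far determine the actions of the outer part, including which packets enter the branch. They also determine the time and sender of the next bit of $\tau$, or that none remains. The next bit from an inner part depends only on those earlier bits and on its own Gaussians for the packets that have entered.

Two consequences follow. First, the possible values of $\tau$ form a prefix-free set, so its entropy in nats satisfies $H(\tau\mid\omega)\le\mathbb E|\tau|$.

Second, a fixed value of $\tau$ determines the set of entering packets, say $n$ of them. Let $\mathbf X_g\in\mathbb R^{n\times k}$ hold the Gaussians of active group $g$ for those packets. The event that the transcript equals $\tau$ is a product event

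$$\{\mathbf X_1\in\Omega_1\}\cap\dots\cap\{\mathbf X_z\in\Omega_z\}.$$

Here $\Omega_g$ is the set of data on which part $g$ sends the bits prescribed by $\tau$ when it receives the inputs prescribed by $\tau$.

*Step 4: the information in the transcript.* Write $\mathbb P$ and $\mathbb P_v$ for probabilities given $\omega$ under $\nu$ and $\nu_v$. Fix $\tau$ with $\mathbb P(\tau)>0$. By independence, $\mathbb P(\tau)=\prod_g\mathbb P(\Omega_g)$. Let

$$f_{g,v}(y)=\frac{\mathbb P(\Omega_g\mid\mathbf X_gv=y)}{\mathbb P(\Omega_g)}.$$

This is the density, with respect to $\mathcal N$, of $\mathbf X_gv$ conditioned on $\Omega_g$.

Under $\mathbb P$, the $k$ vectors $\mathbf X_gv$ are independent standard Gaussians. Divergence from a product measure is at least the sum of the marginal divergences. Therefore

$$\sum_v\mathrm{KL}(f_{g,v}\mathcal N\|\mathcal N)\le\log\frac1{\mathbb P(\Omega_g)}.\tag{14}$$

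Under $\mathbb P_v$, the groups are independent given the $n$ values of $Z$, and their components orthogonal to $v$ are unchanged. The vector of values of $Z$ has density $\exp(-\delta\sum_ty_t-n\delta^2/2)$ with respect to $\mathcal N$. Thus

$$\frac{\mathbb P_v(\tau)}{\mathbb P(\tau)}=\int\exp\Big(-\delta\sum_{t=1}^ny_t-\frac{n\delta^2}2\Big)\prod_g\bar f_{g,v}(y)\ d\mathcal N(y).$$

Jensen's inequality and Lemma 3 give

$$\log\frac{\mathbb P(\tau)}{\mathbb P_v(\tau)}\le\frac{n\delta^2}2+\sum_g\mathrm{KL}(f_{g,v}\mathcal N\|\mathcal N).$$

Averaging over $v$ and applying (14), we get

$$\frac1k\sum_v\log\frac{\mathbb P(\tau)}{\mathbb P_v(\tau)}\le\frac{n\delta^2}2+\frac1k\log\frac1{\mathbb P(\tau)}.$$

Now take expectations over $(\omega,\tau)$ under $\nu$. Since $N$ is a function of $(\omega,\tau)$, data processing and (11) yield

$$(1-o(1))\log T\le\frac{16200\,k\Delta^2}{L^2}\,\mathbb EN+\frac{\mathbb E|\tau|}k.\tag{15}$$

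*Step 5: the choice of $k$.* Let $k$ be the least power of two that is at least $\max\{1,\sqrt{12Lb/q}\}$ in the link model, or at least $\max\{1,12Lb\}$ in the broadcast model.

Suppose first that $k\le s/3$. For each $T$, at least half of the branches have

$$M\le2B(T)/d\le(6Lb+o(1))\log T.$$

For those branches, (13) bounds the last term of (15) by $(1/2+o(1))\log T$. Hence

$$\mathbb EN\ge(1-o(1))\,\frac{L^2\log T}{32400\,k\Delta^2}.$$

Summing over these branches gives, for a universal constant $c_1>0$,

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge c_1\,\frac m\Delta\cdot\frac Lk.\tag{16}$$

If $k>s/3$, then $L/k<9q$, and (16) follows from (12).

Finally, $L/k\ge\min\{L,\frac17\sqrt{qL/b}\}$ in the link model, and $L/k\ge\min\{L,1/(24b)\}$ in the broadcast model. In both models, $\max\{q,L/k\}$ is at least a universal constant times $K(q,b)$. The theorem follows from (12) and (16). ∎

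## VI. CONCLUSION

For bounded edge weights with unknown dependence and a small gap, we have determined the worst-case asymptotic tradeoff between regret and communication within a factor $O(\log^2L)$. Between the extreme regimes, regret falls as the inverse square root of the bit budget over links, and as its inverse over a broadcast channel.

The logarithmic gap remains open. The lower-order terms in Theorem 1 depend on the distribution and can be large. The cover and the audit check may also take exponential time, and we do not know whether the same tradeoff is attainable in polynomial time.

## VII. REFERENCES

[1] P. Tehrani and Q. Zhao, "Distributed online learning of the shortest path under unknown random edge weights," in *Proc. ICASSP*, 2013.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, no. 1, pp. 4–22, 1985.

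[3] Y. Gai, B. Krishnamachari, and R. Jain, "Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations," *IEEE/ACM Trans. Networking*, vol. 20, no. 5, 2012.

[4] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[5] R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge, "Combinatorial bandits revisited," in *Proc. NeurIPS*, 2015.

[6] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," in *Proc. NeurIPS*, 2016.

[7] P. Perrault, V. Perchet, and M. Valko, "Covariance-adapting algorithm for semi-bandits with application to sparse outcomes," in *Proc. COLT*, 2020.

[8] J. Zhou, P. Gaillard, T. Rahier, H. Zenati, and J. Arbel, "Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits," in *Proc. NeurIPS*, 2024.

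[9] M. S. Talebi, Z. Zou, R. Combes, A. Proutiere, and M. Johansson, "Stochastic online shortest path routing: The value of feedback," *IEEE Trans. Automatic Control*, vol. 63, no. 4, pp. 915–930, 2018.

[10] Y. Wang, J. Hu, X. Chen, and L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," in *Proc. ICLR*, 2020.

[11] L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui, and D. Towsley, "Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs," arXiv:2308.04314, 2023.

[12] S. Salgia and Q. Zhao, "Distributed linear bandits under communication constraints," in *Proc. ICML*, 2023.

[13] D. P. Woodruff and S. Zhou, "Better bounds for the distributed experts problem," arXiv:2603.09168, 2026.

[14] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Information Theory*, vol. 38, no. 2, 1992.

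[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[16] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571, 2020.

[17] P. Tiwari, "Lower bounds on communication complexity in distributed computer networks," *Journal of the ACM*, vol. 34, no. 4, 1987.

[18] O. Goldreich, "On multiple input problems in property testing," in *Proc. APPROX/RANDOM*, 2014.

[19] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, vol. 4, no. 3, 1979.

[20] Z. Karnin, "Verification based solution for structured MAB problems," in *Proc. NeurIPS*, 2016.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[22] C. Borell, "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift*, vol. 180, 1982.

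[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, pp. 587–600, 1996.
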